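# Learning Hierarchical Features With Frozen Feedback: A Separation Between Align-ada and Align-zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Align-zero and Align-ada are backpropagation-free learning rules that keep the feedback Jacobian at its initial value. In the Neural Tangent Kernel (NTK) regime, both agree with gradient descent. We ask whether they can learn hierarchical features outside this regime. The standard test is a staircase function, on which backpropagation finds each new feature through a Jacobian that the previous features have changed. Although its Jacobian never changes, we prove that Align-ada on a randomly initialized two-layer tanh network learns generic merged staircases of any fixed degree from $O(d)$ samples in dimension $d$. This matches the rate known for backpropagation. The mechanism is different: while fitting one monomial, the readout creates a spurious linear error, which shows the hidden layer the next relevant coordinate. Align-zero, in contrast, is a non-adaptive statistical query algorithm. At finite precision, its cost is $d^{\Omega(\ell)}$ for targets of degree $\ell$, on every architecture.

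## 1. Introduction

Backpropagation requires a feedback pathway that follows the forward pathway as it learns. Boopathy & Fiete (2022) showed that very wide networks in the NTK regime do not need this. Their rule Align-ada freezes the feedback Jacobian at initialization, and their rule Align-zero freezes the presynaptic activities as well. Both approach gradient descent as the width grows. In that limit, however, all three are kernel methods, so the equivalence does not reveal what freezing costs when features have to be learned.

There is a specific reason to expect a large cost. Consider a staircase

$$y=b_0+b_1z_1+b_2z_1z_2+\dots+b_kz_1z_2\cdots z_k,$$

where $z_1,\dots,z_k$ are unknown coordinates of a $d$-dimensional Boolean input. Kernel methods need $\Omega(d^k)$ samples, while backpropagation needs $O(d)$ (Abbe et al., 2022). Backpropagation first learns $z_1$. The derivative of each hidden unit then depends on $z_1$, so the gradient detects $z_2$ through $z_1z_2$, and so on. Under an Align rule, the derivatives used for learning stay fixed. The labels give the hidden layer the same expected signal at every step, and to leading order that signal identifies only $z_1$.

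We show that Align-ada nevertheless climbs the whole staircase. Our contributions are as follows:

- We prove that Align-ada, with a schedule that depends on the target only through $k$, learns generic merged staircases from $O(d)$ samples. For other generic sparse targets, we identify exactly which part it learns.
- We identify the mechanism. After the first stair, new coordinates reach the hidden layer through the network's own prediction errors.
- We prove a lower bound for Align-zero that holds for every architecture, parameterization and number of steps. Under a common precision model, the gap between the two rules exceeds any fixed polynomial as the degree increases.

## 2. Related Work

**Learning with fixed feedback.** Feedback alignment fixes the backward weights but uses the current activation derivatives (Lillicrap et al., 2016). It has been analyzed in the lazy regime (Song et al., 2021) and in teacher–student models (Refinetti et al., 2021). Bordelon & Pehlevan (2023) derive mean-field equations for several such rules in the feature-learning regime, on a fixed dataset. These works do not give sample bounds for staircases. The Align rules also freeze the derivatives, and Boopathy & Fiete (2022) leave limits other than the NTK limit open.

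**Feature learning and staircases.** One gradient step on the hidden layer, followed by readout training, can already beat kernel methods (Daniely & Malach, 2020; Ba et al., 2022; Damian et al., 2022). Such results carry over to Align-ada, because its first step is a gradient step. They cover only features visible in the initial gradient. Our subject is the features that this gradient misses.

Staircases were introduced by Abbe et al. (2021a). Abbe et al. (2022) show that the merged-staircase property is necessary, and generically sufficient, for mean-field SGD to learn from $O(d)$ samples in bounded time. Dandi et al. (2024) study a few large steps on batches of size $O(d)$, a protocol close to ours. These analyses rely on updated Jacobians. We follow Abbe et al. (2022) in proving genericity by showing that a function of the coefficients is not identically zero. Their width does not grow with $d$, whereas ours is polynomial in $d$.

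**Statistical queries.** Joshi et al. (2024) separate adaptive from non-adaptive queries for sparse functions. Abbe et al. (2021b) relate finite-precision gradients to statistical queries. Our lower bound uses the standard counting argument of this literature. Its new ingredient is the observation that an entire run of Align-zero is non-adaptive.

## 3. Frozen Feedback Learns Staircases

### 3.1 Targets and learning rules

An input $x\in\{\pm1\}^d$ has a constant coordinate $x_1=1$, which supplies the biases. Its other coordinates are independent and uniform. Let $z$ be an unknown list of $k$ distinct non-constant coordinates. The label is

$$y=h(z)=\sum_{A\in\mathcal S}\hat h(A)\chi_A(z),\qquad \chi_A(z)=\prod_{j\in A}z_j,$$

where $\mathcal S$ is a family of subsets of $[k]$ that covers $[k]$ and contains $\emptyset$. The last condition can be arranged by adding a generic constant to the labels.

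Start from $T=\emptyset$, and repeatedly add $j$ to $T$ whenever $A\setminus T=\{j\}$ for some $A\in\mathcal S$. We call the coordinates obtained in this way *reachable*. Let $y_{\rm reach}$ be the sum of the terms of $y$ that involve only reachable coordinates. The target is a *merged staircase* if all coordinates are reachable, in which case $y_{\rm reach}=y$.

We use the mean-field parameterization

$$f(x)=\frac1m\sum_{i=1}^m c_i\,\sigma(w_i\cdot x),\qquad \sigma=\tanh,$$

with independent initial values $c_i=a_i\sim{\rm Unif}[-1,1]$ and $w_i=g_i\sim N(0,I/d)$. Write $\widehat{\mathbb E}$ for a batch average. With our choice of learning rates, and weight decay $1/d$ on the readout, the Align-ada updates are

$$w_i\leftarrow w_i+\widehat{\mathbb E}\big[(y-f(x))\,a_i\sigma'(g_i\cdot x)\,x\big],\tag{1}$$

$$c_i\leftarrow c_i+\tfrac12\Big(\widehat{\mathbb E}\big[(y-f(x))\,\sigma(w_i\cdot x)\big]-c_i/d\Big).\tag{2}$$

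Align-zero differs only in using $\sigma(g_i\cdot x)$ in (2).

A *readout phase* consists of $\lceil4d\log d\rceil$ steps of (2) on one fresh batch of $n$ samples. A *hidden step* is one step of (1) on a fresh batch of $B$ samples. Training starts with a readout phase. It then repeats the following $k+1$ times: a hidden step, then a readout phase.

We say that training has *precision $\tau$* if each coordinate of each batch average may be changed by up to $\tau$. These errors may depend on the target and on everything drawn so far. Exact arithmetic is the case $\tau=0$.

### 3.2 Sample complexity of Align-ada

**Proposition 1.** *Fix $\mathcal S$. For Lebesgue-almost every $(\hat h(A))_{A\in\mathcal S}$ and every $\beta>0$, there is a constant $C$ with the following property. Let $d\ge C$ and $B\ge Cd$, put $\gamma^2=\max\{d/B,\,1/d\}$, and suppose that*

$$n\ge d/\gamma^4,\qquad m\ge d^2B\log B/\gamma^4,\qquad \tau\le\gamma^2/d^2.$$

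*Then, for every placement of $z$, with probability at least $1-\beta$ the network trained by Align-ada satisfies*

$$\mathbb E_x\big[(f(x)-y_{\rm reach})^2\big]\le C\gamma^2.$$

*Proof.* The proof is given in Appendix A. ∎

Take $B=\lceil Cd/\varepsilon\rceil$ and $d\ge C/\varepsilon$. Then a generic merged staircase is learned to squared error $\varepsilon$ from $O(d/\varepsilon^2)$ samples, at width $O_\varepsilon(d^3\log d)$. The degree of the target affects only the constants.

### 3.3 Discussion

Consider $y=b_0+b_1z_1+b_2z_1z_2$. After the first hidden step, unit $i$ computes approximately

$$\sigma\big(g_i\cdot x+a_i(v_0+v_1z_1)\big)$$

for some constants $v_0,v_1$. Each unit also has a random initial weight of order $d^{-1/2}$ on $z_2$. By correlating with these small weights, the readout can produce $z_2$ times a function of $z_1$.

With weight decay $1/d$, the readout fits $z_1z_2$ only partly. The partial fit contains a multiple of $z_2$, a term absent from the target. The residual $y-f$ therefore has a linear term in $z_2$, and linear terms are what the frozen feedback can detect. The next hidden step puts an order-one weight on $z_2$. The same process then exposes the next coordinate.

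Two further consequences are worth recording. First, when $\tau=0$, the hidden weight change is exactly the integrated error passed through the initial Jacobian. The hidden layer thus has alignment score one in the sense of Boopathy & Fiete (2022), so perfect input-weight alignment is compatible with hierarchical feature learning. Second, the proof uses only the boundedness of the initial readout. The feedback weights $a_i$ may therefore be independent of it, which removes even the initial weight transport.

## 4. Freezing the Activities Removes Adaptivity

Consider any differentiable model $f_\Theta$ with $p$ parameters, initialized independently of the target and the samples. Let $J(x)$ be its parameter gradient at initialization, scaled so that $J(x)\in[-1,1]^p$. Align-zero accesses the labels through

$$\widehat{\mathbb E}\big[(y-f_\Theta(x))J(x)\big]=\widehat{\mathbb E}[yJ(x)]-\widehat{\mathbb E}[f_\Theta(x)J(x)].\tag{3}$$

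The term containing the labels does not depend on $\Theta$. What the model has learned therefore cannot affect what it next measures about the target.

**Proposition 2.** *Suppose an algorithm accesses the labels only through (3), at precision $\tau$, on $N$ batches of fixed sizes at least $B$. It may take any number of steps. Fix $A\in\mathcal S$ with $|A|=\ell\ge1$, and fix the other coefficients. Draw the placement of $z$ uniformly, and draw $\hat h(A)$ uniformly from $[-1,1]$. There is an admissible choice of errors under which the output satisfies $\mathbb E_x(f-y)^2\ge1/4$ with probability at least*

$$\frac12\left(1-\frac{4p}{\tau^2\binom{d-1}{\ell}}-2pNe^{-B\tau^2/8}\right).$$

*Proof.* The proof is given in Appendix B. ∎

Like other statistical query bounds, this concerns worst-case errors larger than the sampling error. Proposition 1 covers that regime too. For example, take a merged staircase of any fixed degree $\ell\ge20$, with generic coefficients and its degree-$\ell$ coefficient drawn as above. Set

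$$\tau=d^{-3},\qquad B=n=d^7,\qquad m=d^{12}.$$

Align-ada reaches squared error $O(1/d)$ under all admissible errors. With the same network, data and precision, Align-zero can be held at error at least $1/4$ with probability $1/2-o(1)$. Any other fixed polynomial bounds on $p$ and $1/\tau$ fail in the same way once $\ell$ is large enough.

## 5. Conclusion

A network can learn a hierarchy of features at the sample rate of backpropagation without ever updating its feedback. It suffices for the readout to use current activities, because its errors carry new coordinates to the hidden layer. Our guarantee is for one hidden layer, Boolean inputs, generic coefficients and an alternating schedule, and we have not optimized the width. We leave open simultaneous training of both layers, as well as targets that require discovering several coordinates at once.

# Appendix

## A. Proof of Proposition 1

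We first define a recursion that does not depend on $d$, and show that it generically discovers every reachable coordinate (Lemma 1). We then show that a readout phase (Lemmas 2 and 3) and a hidden step (Lemma 4) follow this recursion.

The main difficulty is that errors in the weight on an undiscovered coordinate can be much larger than $d^{-1/2}$. The readout could exploit such a weight, fit the next monomial completely, and leave no informative residual. We show that the sampling noise of the hidden step, spread over the irrelevant coordinates, prevents this.

**Removing the bias.** Multiply each example $(x,y)$ by an independent uniform sign. Since $\sigma$ is odd, the updates and the squared error are unchanged. The new input is uniform on $\{\pm1\}^d$. The new label has the same coefficients, with each monomial of even degree multiplied by the bias coordinate. That coordinate is reachable because $\emptyset\in\mathcal S$, and the reachability of the others is unchanged.

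We rename $k+1$ as $k$ and permute coordinates. From now on, $x=(z,x')$ is uniform, $y=h(z)$ with $z\in\{\pm1\}^k$, all sets in $\mathcal S$ have odd size, and there are $k$ hidden steps.

**Notation.** A prime on a vector denotes its last $d-k$ coordinates. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. Put $\delta=d^{-1/2}\le\gamma$. Implicit constants depend only on $h$ and $\beta$, and $\gamma$ is small in terms of these. "With high probability" means that the failure probability can be made smaller than any fixed number by enlarging the constants.

Let $\bar\sigma(s)=\mathbb E\sigma(s+G)$ for $G\sim N(0,1)$, and let $\mu_q=\bar\sigma^{(q)}(0)$. The function $\bar\sigma$ is odd and entire. Since $\sigma'={\rm sech}^2$ has a positive Fourier transform, $\mu_q\ne0$ for every odd $q$. Lindeberg's replacement argument gives

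$$\epsilon(g):=\sup_s\big|\mathbb E_{x'}\sigma'(s+g'\cdot x')-\bar\sigma'(s)\big|=O\Big(\big||g'|^2-1\big|+\sum_l|g_l|^3\Big).$$

Hence $\epsilon(g)$ has $L^4$ norm $O(\delta)$ for $g\sim N(0,I/d)$.

**The limiting recursion.** Let $T\subseteq[k]$ and $U=[k]\setminus T$, and let $v$ be a vector supported on $T$. For $a\sim{\rm Unif}[-1,1]$, define a positive semidefinite operator on functions of $z_T$ by

$$M=\mathbb E_a[\psi_a\otimes\psi_a],\qquad \psi_a(z)=\bar\sigma'(a\,v\cdot z).$$

Write $h=h_T+\sum_{j\in U}z_jh_j+h_+$. Here $h_T$ and the $h_j$ depend only on $z_T$, and every monomial of $h_+$ has at least two coordinates in $U$. The *limiting residual* is

$$r=\sum_{j\in U}z_jr_j+h_+,\qquad r_j=(I+M)^{-1}h_j.\tag{4}$$

Starting from $T=\emptyset$ and $v=0$, iterate

$$T^+=T\cup\{j:A\setminus T=\{j\}\text{ for some }A\in\mathcal S\},\qquad v_j^+=v_j+\mu_1\langle z_j,r\rangle.\tag{5}$$

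Note that $\langle z_j,r\rangle=0$ unless $j\in T^+\setminus T$.

**Lemma 1.** *For almost every coefficient vector, the map $z_T\mapsto v\cdot z$ is injective on $\{\pm1\}^T$ at every stage of (5).*

*Proof.* For $S\subseteq T$, put $F_S(v)=\langle1,(I+M)^{-1}\chi_S\rangle$. This is real analytic in $v$, and

$$v_j^+=\mu_1\sum_{S\subseteq T}\hat h(S\cup\{j\})F_S(v)\qquad(j\in U).$$

By induction, $v$ is an analytic function of the coefficients $\hat h(A)$ with $A\subseteq T$, and it vanishes when they do.

We claim that $F_S(v)\ne0$ when $|S|$ is even and $v$ is small with nonzero entries on $T$. For $S=\emptyset$, this follows from positive definiteness.

In general, $\langle\psi_a,\chi_S\rangle$ is odd in each $v_j$ with $j\in S$. It is therefore $v^S=\prod_{j\in S}v_j$ times an analytic function, whose value at $v=0$ is $\mu_{|S|+1}a^{|S|}$. In the basis of monomials, it follows that $M=\Lambda H(v)\Lambda$, where $\Lambda={\rm diag}(v^S)$, $H$ is continuous, and

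$$H_{\emptyset S}(0)=\mu_1\mu_{|S|+1}\mathbb E\,a^{|S|}.$$

We have $(I+M)^{-1}=I-\Lambda H(I+\Lambda^2H)^{-1}\Lambda$. As $v\to0$, the matrix $\Lambda^2$ tends to the projection onto constants. Hence, for $S\neq\emptyset$,

$$F_S(v)=-v^S\left(\frac{\mu_1\mu_{|S|+1}\mathbb E\,a^{|S|}}{1+\mu_1^2}+o(1)\right),$$

which proves the claim.

Injectivity at the next stage means that $\lambda\cdot v^+\ne0$ for every nonzero $\lambda\in\{0,\pm1\}^{T^+}$. If $\lambda$ is supported on $T$, this holds almost everywhere by induction. Otherwise choose $j\notin T$ with $\lambda_j\ne0$, and $S\subseteq T$ with $S\cup\{j\}\in\mathcal S$. Then $|S|$ is even, and $\lambda\cdot v^+$ is affine in $\hat h(S\cup\{j\})$ with slope $\lambda_j\mu_1F_S(v)$.

By induction, there are arbitrarily small coefficient vectors for which $v$ has nonzero entries on $T$. By the claim, the slope is not identically zero. Thus $\lambda\cdot v^+$ is a nonzero analytic function, and its zero set is null. ∎

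We fix such a coefficient vector from now on.

**The state of the hidden layer.** Let $x^s$ range over the inputs used in hidden steps so far. Let $\alpha_s$ be $1/B$ times the residual on $x^s$ when it was used. Because the feedback is frozen,

$$w_i=g_i+a_iD(g_i),\qquad D(g)=\sum_s\alpha_s\sigma'(g\cdot x^s)\,x^s,\tag{6}$$

up to an error of at most $k\tau$ per coordinate.

We study $D$ at a fresh neuron $(a,g)$, holding $\alpha$ and the samples fixed. Put

$$w=g+aD(g),\qquad u=\mathbb E_gD=\mu_1\sum_s\alpha_sx^s.$$

Note that $\partial_jD=\nabla D_j$. We say that the state *tracks* $(T,v)$ if the following four conditions hold.

- **(a)** In each batch, the input matrix has operator norm $O(\sqrt B)$, and the coefficients $\alpha_s$ have Euclidean norm $O(B^{-1/2})$. In particular, $\sum_s|\alpha_s|=O(1)$ and $\sup_g|D(g)|=O(1)$.
- **(b)** $\|D-v\|=O(\gamma)$, and $\|\partial_jD\|=O(\gamma)$ for $j\in U$.
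- **(c)** $u_j=v_j+O(\gamma^2)$ for $j\le k$.
- **(d)** There are a vector $\theta\in[-\delta,\delta]^d$ vanishing on $[k]$ and numbers $\kappa_j=O(\gamma)$ such that
$${\rm Var}_g(\theta\cdot D)=O(\delta^2),\qquad u_j=\kappa_j\,u\cdot\theta+O(\gamma\delta)\quad(j\in U).$$

Define $(\Phi c)(x)=\mathbb E_{a,g}[c(a,g)\sigma(w\cdot x)]$ and $K=\Phi\Phi^*$. Ridge regression with these features and penalty $1/d$ has residual

$$\rho=(I+dK)^{-1}h.$$

**Lemma 2.** *If the state tracks a stage $(T,v)$ of (5), then $\|\rho-r\|=O(\gamma)$, and $\langle z_j,\rho-r\rangle=O(\gamma^2)$ for all $j\le k$.*

*Proof.* We construct an approximate readout and an approximate residual that nearly satisfy the optimality equations. Steps 1–3 apply to any fixed odd function of $z$ in place of $h$.

*Step 1: the readout.* There is a bounded function $p_0$ with $\mathbb E_a[p_0(a)\bar\sigma(a\,v\cdot z)]=h_T$. To see this, suppose an odd function of $z_T$ is orthogonal to $\bar\sigma(a\,v\cdot z)$ for all $a$. It is orthogonal to every odd power of $v\cdot z$ because $\mu_q\ne0$, and to every even power by parity. By Lemma 1 and the Vandermonde determinant, it is zero.

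Set

$$p_j(a)=\langle\psi_a,r_j\rangle,\qquad c(a,g)=p_0(a)+d\sum_{j\in U}g_jp_j(a),\qquad e=\Phi c-(h-r).$$

We claim that

$$\|e\|=O(\gamma),\qquad \mathbb E[e\mid z]=O(\gamma^2).\tag{7}$$

Write $w\cdot x=Z+\Delta$, where $Z=g\cdot x+a\,v\cdot z$ and $\Delta=a(D-v)\cdot x$. Gaussian integration by parts gives

$$\Phi c=\mathbb E_{a,g}\Big[p_0\sigma(Z+\Delta)+\sum_{j\in U}p_j\sigma'(Z+\Delta)\,(z_j+a\,\partial_jD\cdot x)\Big].$$

Since $g\cdot x$ is standard normal, (4) gives

$$h-r=h_T+\sum_{j\in U}z_jMr_j=\mathbb E_{a,g}\Big[p_0\sigma(Z)+\sum_{j\in U}p_j\sigma'(Z)z_j\Big].$$

The first bound in (7) now follows from (b).

For the second, expand in $\Delta$. By (b), the quadratic remainder has conditional mean $O(\gamma^2)$. The linear terms are averages over $a$ of expressions

$$\mathbb E_g[\varphi(g\cdot x)(D-v)\cdot x]\qquad\text{and}\qquad\mathbb E_g[\varphi(g\cdot x)\,\partial_jD\cdot x],$$

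where $\varphi$ is a bounded function determined by $(a,z)$.

Put $Y=x\cdot x^s$. The standard normals $g\cdot x$ and $g\cdot x^s$ have correlation $Y/d$. Since $\sigma'$ is even and $\sigma''$ is odd, their Hermite expansions give

$$\mathbb E_g[\varphi(g\cdot x)\sigma'(g\cdot x^s)]=\mu_1\mathbb E\varphi(G)+\nu_2Y^2/d^2+O(Y^4/d^4),$$

$$\mathbb E_g[\varphi(g\cdot x)\sigma''(g\cdot x^s)]=\nu_1Y/d+O(|Y|^3/d^3),$$

where $\nu_1,\nu_2=O(1)$ depend only on $\varphi$. Conditionally on $z$,

$$\mathbb EY=z\cdot z^s,\quad \mathbb EY^2=d+O(1),\quad \mathbb EY^3=O(d),\quad \mathbb E|Y|^q=O(d^{q/2})\ \ (q\le5).$$

Multiply the two expansions by $\alpha_sY$ and $\alpha_sx_j^sY$ respectively, and sum over $s$. By (a), the conditional means of the two linear terms are

$$\mathbb E\varphi(G)\sum_{i\le k}(u_i-v_i)z_i+O(\delta^2)\qquad\text{and}\qquad\nu_1u_j/\mu_1+O(\delta^2).$$

Both are $O(\gamma^2)$ by (c), since $v_j=0$ on $U$. This proves (7).

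*Step 2: the residual.* We tilt the irrelevant coordinates so as to cancel the unwanted weights $u_j$. Put

$$\kappa(z)=\sum_{j\in U}\kappa_jz_j,\qquad\tilde r(x)=r(z)\prod_{l>k}\big(1-\kappa(z)\theta_lx_l\big).$$

Given $z$, the product is a probability density with second moment at most $\exp(\kappa(z)^2)$. Therefore

$$\mathbb E[\tilde r\mid z]=r,\qquad\|\tilde r-r\|=O(\gamma).\tag{8}$$

We claim that

$$\|\Phi^*\tilde r-c/d\|=O(\gamma\delta).\tag{9}$$

For a uniform sign $X$, a smooth function $F$ and $|t|\le1$, both $\mathbb E[(1-tX)F(X)]$ and $\mathbb EF(X-t)$ equal

$$\mathbb EF(X)-tF'(0)+O(|t|\sup|F''|).$$

Replacing tilts by shifts, one coordinate at a time, gives

$$\Phi^*\tilde r=\mathbb E_x\big[r(z)\,\sigma(w\cdot x-\kappa(z)\,w\cdot\theta)\big]+O(\gamma\delta|w|^2).$$

By (a), the error is $O(\gamma\delta)$ in $L^2$. Inside $\sigma$, the coefficient of $z_j$ for $j\in U$ is

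$$g_j+a(D_j-u_j)+a(u_j-\kappa_ju\cdot\theta)-\kappa_j\big(g\cdot\theta+a(D-u)\cdot\theta\big).$$

The Gaussian Poincaré inequality gives ${\rm Var}(D_j)\le\delta^2\|\partial_jD\|^2$. Together with (b), (d) and $|\theta|\le1$, this shows that the coefficient is $g_j+O(\gamma\delta)$ in $L^2$.

Replace it by $g_j$ and expand to first order in $g_U$. Since $\mathbb E_{z_U}r=0$ and $\mathbb E_{z_U}[z_jr]=r_j$, we obtain, in $L^2$,

$$\Phi^*\tilde r=\sum_{j\in U}g_j\,\mathbb E_x\big[r_j\,\sigma'(w_T\cdot z_T+w'\cdot x')\big]+O(\gamma\delta).$$

The inner expectation is $p_j(a)+O(|D-v|+|g_T|+\epsilon(g))$. After multiplication by $g_j$, the last two errors have $L^2$ norm $O(\delta^2)$. For the first, integration by parts and Young's inequality give

$$\mathbb E\big[g_j^2|D-v|^2\big]\le2\delta^2\|D-v\|^2+4\delta^4\|\partial_jD\|^2=O(\gamma^2\delta^2).$$

Finally, $p_0/d=O(\delta^2)$. This proves (9).

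*Step 3: the first bound.* Put $e_1=h-\Phi c-\tilde r$ and $e_2=c-d\Phi^*\tilde r$. By (7)–(9),

$$\|e_1\|=O(\gamma),\qquad\mathbb E[e_1\mid z]=O(\gamma^2),\qquad\|e_2\|=O(\gamma/\delta).$$

Moreover,

$$(I+dK)(\rho-\tilde r)=e_1+\Phi e_2.\tag{10}$$

Pairing (10) with $\rho-\tilde r$ and applying Cauchy–Schwarz gives

$$\|\rho-\tilde r\|^2+d\|\Phi^*(\rho-\tilde r)\|^2\le\|e_1\|^2+\|e_2\|^2/d=O(\gamma^2).$$

Hence

$$\|\rho-r\|=O(\gamma),\qquad\|\Phi^*\rho-c/d\|=O(\gamma\delta).\tag{11}$$

*Step 4: the second bound.* Let $h^\circ$ be any one of the coordinates $z_1,\dots,z_k$. Mark with $\circ$ the objects that Steps 1–3 construct for it. By (10), and by (11) for $h^\circ$,

$$\langle h^\circ,\rho-\tilde r\rangle=\langle\rho^\circ,e_1\rangle+\langle\Phi^*\rho^\circ,e_2\rangle=\langle r^\circ,e_1\rangle+\frac{\langle c^\circ,c\rangle}{d}-\langle\Phi c^\circ,\tilde r\rangle+O(\gamma^2).$$

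The term $\langle r^\circ,e_1\rangle$ is $O(\gamma^2)$ because $r^\circ$ depends only on $z$. Directly,

$$\langle c^\circ,c\rangle/d=\sum_{j\in U}\langle Mr_j^\circ,r_j\rangle+O(\delta^2).$$

By (7) and (8),

$$\langle\Phi c^\circ,\tilde r\rangle=\langle h^\circ-r^\circ,r\rangle+\langle e^\circ,r\rangle+\langle e^\circ,\tilde r-r\rangle=\sum_{j\in U}\langle Mr_j^\circ,r_j\rangle+O(\gamma^2).$$

The two sums cancel. Since $\langle h^\circ,\tilde r\rangle=\langle h^\circ,r\rangle$, the lemma follows. ∎

**Lemma 3.** *With high probability, if (a) holds before a readout phase, then the residual $R=y-f$ after the phase satisfies $\|R-\rho\|=O(\gamma^2)$.*

*Proof.* We treat finite width, finite samples and finite training time in turn.

*Width.* Condition on the $L\le kB$ inputs in (6), which are independent of the initial weights. For the weights in (6), each kernel entry

$$\frac1m\sum_i\sigma(w_i\cdot x)\sigma(w_i\cdot\tilde x)$$

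is $2d$-Lipschitz in $\alpha$ for the $\ell^1$ norm. Cover $[-d,d]^L$ by a grid of mesh $(kBd^3)^{-1}$, which has $e^{O(B\log B)}$ points. Apply Hoeffding's inequality with a union bound over the grid and the $4^d$ pairs $(x,\tilde x)$. With high probability, uniformly in $\alpha$, every entry differs from its mean by

$$O\big(\sqrt{B\log B/m}+d^{-2}\big)=O(\gamma^2/d).$$

By (a), this covers the actual $\alpha$. Precision errors add $O(\tau d)=O(\gamma^2/d)$. The network's kernel operator $K_m$ therefore satisfies $\|K_m-K\|_{\rm op}=O(\gamma^2/d)$. By the resolvent identity, $(I+dK_m)^{-1}h$ is within $O(\gamma^2)$ of $\rho$.

*Samples.* We use the stability argument of Bousquet & Elisseeff (2002). Give readouts the norm $\|c\|^2=m^{-1}\sum_ic_i^2$, so that feature vectors have norm at most one. Let

$$\mathcal L(c)=\|y-f_c\|^2+\|c\|^2/d.$$

Its minimizer $c^*$ has residual $(I+dK_m)^{-1}h$. Let $\hat c$ minimize the empirical version $\widehat{\mathcal L}$.

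By strong convexity, deleting one sample's term moves $\hat c$ by at most $d/n$ times that sample's absolute training residual. Apply this to a sample and to an independent replacement. Minkowski's inequality then bounds the expected test error by $(1+2d/n)^2$ times the expected training error. Thus

$$\mathbb E\mathcal L(\hat c)\le(1+2d/n)^2\,\mathbb E\widehat{\mathcal L}(\hat c)\le(1+2d/n)^2\mathcal L(c^*).$$

Since $\mathcal L(c)-\mathcal L(c^*)\ge\|f_c-f_{c^*}\|^2$ and $\mathcal L(c^*)\le\|h\|^2$, we get

$$\mathbb E\|f_{\hat c}-f_{c^*}\|^2=O(d/n)=O(\gamma^4).$$

Markov's inequality gives the required bound with high probability.

*Time.* An exact step of (2) contracts the distance to $\hat c$ by a factor of at most $1-1/(2d)$. We have $\|\hat c\|\le\sqrt d\max|h|$, so by induction every phase starts at distance $O(\sqrt d)$ from $\hat c$. It ends at distance $O(d^{-3/2}+\tau d)=O(\gamma^2)$. ∎

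**Lemma 4.** *Suppose the state tracks $(T,v)$, and the current residual satisfies $\|R-r\|=O(\gamma)$ and $\langle z_j,R-r\rangle=O(\gamma^2)$ for $j\le k$. Then, with high probability, the state after a hidden step tracks $(T^+,v^+)$.*

*Proof.* Condition on the past, and put $U^+=[k]\setminus T^+$. The new coefficients are $\alpha_s=R(x^s)/B$. We convert second-moment bounds into probability bounds by Markov's inequality throughout.

*(a)* The new coefficients have expected squared norm $\|R\|^2/B$. A $B\times d$ matrix of independent signs with $B\ge d$ has operator norm $O(\sqrt B)$ with high probability.

*(b)* The increment of $D(g)$ has mean $\mathbb E_x[R\,\sigma'(g\cdot x)x]$. Its mean squared fluctuation is $O(d/B)=O(\gamma^2)$. By Bessel's inequality, replacing $R$ by $r$ and $g\cdot x$ by $g'\cdot x'$ changes the mean by $O(\gamma+|g_{[k]}|)$.

The resulting vector vanishes outside $[k]$, since $\mathbb Er=0$. Its $j$th coordinate is $\mu_1\langle z_j,r\rangle+O(\epsilon(g))$. The increment is therefore $v^+-v+O(\gamma)$ in $L^2$.

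In the same way, for $j\in U^+$, the increment of $\partial_jD$ is within $O(\gamma)$ of $\mathbb E_x[r\,z_j\,\sigma''(g'\cdot x')\,x]$. This vector vanishes on $[k]$ because $\sigma''$ is odd. It vanishes elsewhere because $\langle z_j,r\rangle=0$.

*(c)* The increment of $u_j$ is $\mu_1\langle z_j,R\rangle+O(B^{-1/2})$, and $B^{-1/2}\le\gamma\delta\le\gamma^2$.

*(d)* If $U^+=\emptyset$, take $\theta=0$. If $B\ge d^2$, then $\gamma=\delta$, and (c) allows $\theta=0$ and $\kappa_j=0$. In the remaining case $\gamma^2=d/B$, and $r\ne0$ because some monomial of $h$ is not contained in $T$. Using the new batch, define

$$\xi_l=B^{-1/2}\sum_sr(z^s)x_l^s,\qquad\theta_l=\delta\tanh\xi_l\qquad(l>k).$$

Given the $z^s$, the $\xi_l$ are independent symmetric Rademacher sums. Their common variance is bounded, and with high probability it is at least $\|r\|^2/2$. The Paley–Zygmund and Chebyshev inequalities then give $\sum_l\xi_l\tanh\xi_l\ge c_0d$ with high probability, for some $c_0>0$.

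After the step, write

$$u'=\mu_1B^{-1/2}\xi+\zeta+\tilde\zeta.$$

Here $\zeta$ is the old $u'$ plus $\mu_1\mathbb E[(R-r)x']$. It is determined by the past and has norm $O(\gamma)$. Since the coordinates of $\theta$ are centered and uncorrelated, $\zeta\cdot\theta=O(\gamma\delta)$.

The vector $\tilde\zeta$ is the centered batch average of $\mu_1(R-r)x'$. It has norm $O(\gamma\sqrt{d/B})=O(\gamma^2)$. Consequently, for small $\gamma$,

$$u\cdot\theta\ge\mu_1c_0\gamma-O(\gamma^2)\ge\mu_1c_0\gamma/2.$$

Set $\kappa_j=u_j/(u\cdot\theta)$ for $j\in U^+$. By (c), $\kappa_j=O(\gamma)$.

It remains to bound the variance. The Poincaré inequality and (a) give

$${\rm Var}_g(\theta\cdot D)\le\delta^2\,\mathbb E_g\Big|\sum_s\alpha_s(\theta\cdot x^s)\sigma''(g\cdot x^s)x^s\Big|^2=O\Big(\delta^2B\sum_s\alpha_s^2(\theta\cdot x^s)^2\Big),$$

where the sums include old and new samples. For an old sample, $\mathbb E(\theta\cdot x^s)^2\le1$.

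For a new sample, define $\theta^{(s)}$ by omitting that sample from $\xi$. This vector is independent of $x^s$ and has centered, uncorrelated coordinates. Also,

$$|(\theta-\theta^{(s)})\cdot x^s|=O(d\delta/\sqrt B)=O(1).$$

Hence $\mathbb E[(\theta\cdot x^s)^2\mid x^s]=O(1)$. It follows that $\mathbb E\sum_s\alpha_s^2(\theta\cdot x^s)^2=O(1/B)$, which proves (d). ∎

**Proof of Proposition 1.** Initially $D=0$, so the state tracks $(\emptyset,0)$. Lemmas 2 and 3 show that each readout phase supplies the hypotheses of Lemma 4. That lemma advances the state by one stage of (5). There are only $k$ such rounds, so the constants remain independent of $d$ and $\gamma$. They can be chosen to make the total failure probability at most $\beta$.

After $k$ rounds, $T$ is the set of reachable coordinates. No monomial has exactly one coordinate outside $T$, so every $h_j$ vanishes. Thus $r=h-h_T=y-y_{\rm reach}$. Applying Lemmas 2 and 3 to the last readout phase gives

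$$\|f-y_{\rm reach}\|=\|R-r\|=O(\gamma).\qquad∎$$

## B. Proof of Proposition 2

We show that the precision errors can erase one monomial from every update. We use the original input distribution of Section 3.1.

Let $\chi=\chi_A(z)$. It is uniform among $\binom{d-1}{\ell}$ orthonormal monomials and independent of $J$. By Bessel's inequality, each coordinate of $J$ has correlation exceeding $\tau/2$ in absolute value with at most $4/\tau^2$ of these monomials. By Hoeffding's inequality, each coordinate of each batch average $\widehat{\mathbb E}[\chi J]$ is within $\tau/2$ of its mean, except with probability $2e^{-B\tau^2/8}$.

Let $\mathcal E$ be the event that $\|\widehat{\mathbb E}[\chi J]\|_\infty\le\tau$ on every batch. A union bound gives

$$\mathbb P(\mathcal E)\ge1-\frac{4p}{\tau^2\binom{d-1}{\ell}}-2pNe^{-B\tau^2/8}.$$

The event $\mathcal E$ does not depend on $\hat h(A)$.

At each evaluation of (3), add the error $-\hat h(A)\widehat{\mathbb E}[\chi J]$, clipped coordinatewise to $[-\tau,\tau]$. On $\mathcal E$, clipping never occurs. By induction over the steps, the run then coincides with the exact run for $\hat h(A)=0$. Conditionally on $\mathcal E$, the output $f$ is therefore independent of $\hat h(A)$.

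Finally,

$$\mathbb E_x(f-y)^2\ge\big(\langle f,\chi\rangle-\hat h(A)\big)^2.$$

A uniform variable on $[-1,1]$ lies at distance at least $1/2$ from any fixed number with probability at least $1/2$. The stated bound follows. ∎
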